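# Bayesian Inverse Reinforcement Learning with $\widetilde O(d^{9/5})$ Forward Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

The main cost of Bayesian inverse reinforcement learning (IRL) is the number of forward RL problems that must be solved. We bound this number for rewards with $d$ linear parameters and log-concave posteriors, which include the maximum entropy posterior. One draw, accurate to $\varepsilon$ in total variation, takes $\widetilde O(d^{9/5})$ solves. No smoothness, warm start or preconditioner is assumed, and the dependence on accuracy, conditioning and the number of demonstrations is polylogarithmic. The result holds for a general convex potential with a subgradient oracle. For deterministic environments with horizon $H$ and an optimal-value loss, the bound improves to $\widetilde O(d^{3/2}\sqrt H)$. The main step learns a usable preconditioner from only $d^{2/5}$ dependent anchor points.

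## 1 Introduction

Inverse reinforcement learning seeks the reward that explains an agent's behavior. Many rewards usually fit the same demonstrations, so Bayesian methods report a posterior distribution [3]. Evaluating this posterior at a candidate reward requires a *forward solve*, that is, a solution of the RL problem for that reward.

Mandyam, Li, Cai, Jones and Engelhardt [1] judge Bayesian IRL methods by how many forward solves they use. Their method, KD-BIRL, spends its solves on a fixed training set and smooths the results with a kernel. Its guarantee is asymptotic, and it leaves open how many solves an accurate posterior draw requires.

For linear rewards, a forward solve returns a value and a subgradient of a convex function. A point estimate therefore costs $\widetilde O(d)$ solves [6]. Sampling is harder, because optimal values are nonsmooth and non-identifiability makes the posterior very elongated. The usual remedy estimates the covariance from at least $d$ draws. That costs $d^2$ solves even if each draw costs only $d$.

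The contributions of this paper are as follows.

1. We sample from a general log-concave density, from a cold start, with $\widetilde O(d^{9/5})$ subgradient queries (Theorem 4.10).
2. We reduce the bound to $\widetilde O(d^{3/2}\sqrt{\log m})$ when the oracle has at most $m$ possible subgradients (Theorem 4.11).
3. We apply both bounds to Bayesian IRL (Section 5).

## 2 Preliminaries

### 2.1 Background: forward solves as subgradient queries

Let the reward be $\langle x,\phi(s,a)\rangle$ with $x\in\mathbb R^d$, and let $\Phi(\pi)$ be the expected feature sum of a policy $\pi$. The optimal value is
$$V(x)=\sup_\pi\{\langle x,\Phi(\pi)\rangle+\Omega(\pi)\},$$
where $\Omega$ is zero or an entropy bonus. A forward solve returns $V(x)$ and the feature sum of a maximizing policy, which is a subgradient of $V$ [2].

We therefore study densities $\Pi\propto e^{-f}$, where, for a known $\Lambda\ge2$,
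$$f\text{ is convex and }\Lambda\text{-Lipschitz},\qquad f(x)-f(0)\ge |x|/\Lambda-\Lambda. \tag{1}$$
A query returns $f(x)$ and a subgradient, written $\nabla f(x)$. Only queries are counted.

### 2.2 Previous Work

Other Bayesian IRL methods avoid repeated solves through variational approximations [5]. For exact sampling of general log-concave densities, Lovász and Vempala [7] use $\widetilde O(d^4)$ evaluations. Kook and Vempala [8], building on [9], use $\widetilde O(d^{3.5})$. Recent work on rounding [10] uses a billiard that costs about $d^2$ membership queries per unit time. Faster gradient methods [11, 12, 13] assume smoothness and a bounded condition number. We know of no published subquadratic bound under (1).

Several of our tools have precedents. The sampler combines the velocity jumps of Monmarché, Rousset and Zitt [14] with the resampled bounce of [15]. Accelerated mixing on convex domains is analyzed in [16]. Testing kinetic dynamics against a Brenier map is an idea from Lu's entropy estimate for Langevin dynamics [17]. The auxiliary Gaussian variable comes from the proximal sampler [18]. The centering rule combines centroid cuts [19] with exponential weights. The quoted results that the proofs use are collected in Appendix A.

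### 2.3 Conventions

Put $\ell=\log(d\Lambda/\varepsilon)$, with $\varepsilon\le1/2$. The letter $C$ denotes universal constants, and $A\lesssim B$ means $A\le\ell^CB$. *Negligible* means at most $e^{-C\ell}$ for as large a $C$ as we wish, and *whp* means outside an event of negligible probability. We may assume $d\ge\ell^C$, by appending coordinates with potential $\|\cdot\|_\infty$. We write $g$ for a standard Gaussian vector and $|v|_Q^2=v^\top Qv$.

With $\widetilde O(d)$ queries [6], find $\hat x$ with $f(\hat x)\le\min f+1$, and normalize $f(\hat x)=0$. Let
$$K=\{f\le4d\}.$$
Then $B(\hat x,1/\Lambda)\subset K\subset B(0,e^{O(\ell)})$ and $\Pi(K^c)\le e^{-d}$.

Our intermediate targets are $\nu\propto e^{-F}$ with $F=f+q$, where $q\ge0$ is a convex quadratic and $q\le d$ on $K$. For these, put $K_F=\{F\le5d\}\supset K$. Note that $4d\le5d-\min F\le6d$.

All metrics, their inverses and all quadratics will have coefficients of size $e^{O(\ell)}$. A *grid* is a lattice of mesh $e^{-C\ell}$. It has $e^{O(d\ell)}$ points in any ball of radius $e^{O(\ell)}$.

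## 3 Methods

### 3.1 A kinetic sampler

Let $F$ be $\sigma^{-2}$-strongly convex, and fix $\kappa>0$. An *epoch* draws a standard Gaussian velocity $v$ and follows $\dot x=v$ for an exponential time of mean $400\sigma$. The velocity jumps in two ways.

- **Refresh.** At rate $1/\sigma$, redraw $v$.
- **Bounce.** Put $a=\nabla F(x)$, $\beta=\sqrt{|a|^2+\kappa^2}$ and $\xi=(\langle a,v\rangle+\kappa G)/\beta$. With intensity $\beta\xi_+$ relative to $G\sim N(0,1)$, replace $v$ by $v-(\xi+Z)a/\beta$. Here $Z$ is independent, with density $ze^{-z^2/2}$ on $z>0$.

To run an epoch *in the metric $Q$*, use the coordinates $Q^{1/2}x$.

A *local move of radius $r$* from $x$ proceeds in three steps.

1. Draw $y=x+rg$, and take as target $\nu_y\propto\nu\, e^{-|\cdot-y|^2/2r^2}$.
2. Partition space into dyadic cubes, as large as the known Lipschitz bounds allow, on which $\log\nu_y$ varies by at most one. Resample $x$ from $\nu_y$ within its cube, by rejection.
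3. Run $C\ell$ epochs for $\nu_y$ with $\sigma=r$ and $\kappa=1/r$.

The cost of these procedures is governed by the overlap
$$\omega(v)=\int\min\{\nu(x),\nu(x+v)\}\,dx.$$
We call $\nu$ **$\Delta$-thick for $Q$** if $\omega(Q^{-1/2}g)\ge e^{-\Delta}$ with probability at least $1/2$.

### 3.2 Online centering and Gaussian probing

The *centering rule* has a budget $N\ge d$. It maintains a log-concave weight, initially uniform on a ball of radius $e^{O(\ell)}$ containing $K$, and reports the mean $z$ of that weight. One may submit a nonconstant affine function $h$ that is nonnegative on $K$.

- If $h(z)$ is less than a quarter of the standard deviation of $h$ under the weight, the rule *discards* $h$ and restricts the weight to $\{h\ge0\}$.
- Otherwise it *accepts* $h$ and multiplies the weight by $\exp(\alpha(h/h(z)-1))$, where $\alpha=d/(CN)$.

The rule makes no queries.

*Gaussian probing* of a sublevel set, with step $\eta$ and center $z$, starts from $B=e^{-C\ell}I$ and repeatedly tests $w=z+B^{-1}g$. If $w$ is outside the set, its subgradient $a$ gives a function $h=\langle a,w-\cdot\rangle$ that is nonnegative on the set. We then update
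$$B\leftarrow B+\eta\, g\,a^\top/h(z). \tag{2}$$
If the center comes from the centering rule, we submit $h$ and update only when it is accepted. We stop after $C\ell$ consecutive probes fall inside the set.

### 3.3 Refining the metric

Set
$$p=d^{3/5},\qquad\theta=p/d,\qquad r=\sqrt{d/p},\qquad J=\lceil d/p\rceil .$$
Lemma 4.9 fixes a threshold $t$ with $p\le t^2\lesssim p$.

**Refine**$(F,Q)$ first computes the average $\hat m$ of $\ell^C$ draws from $\nu$. It then runs $n_0=C\ell$ independent copies of the following two steps.

*Anchors.* Probe $K_F$ with fixed center $\hat m$ and step $1/p$, obtaining $B$. Starting from a fresh draw of $\nu$, make $J$ successive local moves of radius $1/\theta$ in the metric $4B^\top B$. Call the results $x_1,\dots,x_J$.

*Trials.* Set $P=Q/(4n_0)$, and start the centering rule with $N=Cd\ell$. Perform $d\ell^C$ trials, each as follows.

1. While $z\notin K$, submit $\langle\nabla f(z),z-\cdot\rangle$. Let $c$ be the grid point nearest to $(\hat m+z)/4+\hat x/2$.
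2. From a uniformly chosen anchor, make a local move of radius $r$ in the metric $Q$, reaching $x$. The anchor itself is unchanged. Draw $v\sim N(0,P^{-1})$ and put $w_\lambda=(1-\theta)x+\theta c+\lambda v$.
3. If $x\notin K_F$ or $|v|>e^{C\ell}$, the trial is *void*. Otherwise, if $F(w_1)\le F(x)+7p$, it *passes*.
4. In the remaining case, bisect to find a grid value $\lambda\in[0,1]$ with $6p\le F(w_\lambda)-F(x)\le7p$. Put $a=\nabla F(w_\lambda)$. If $\langle a,v\rangle>t|a|_{P^{-1}}$, the trial is *void*.
5. Otherwise the trial *cuts*. Put $h=5d-F(w_\lambda)-\langle a,\cdot-w_\lambda\rangle$ and submit $h+h(\hat m)$. If it is accepted, record $\bar h=h/|a|_{P^{-1}}$ and add $\nabla\bar h\nabla\bar h^\top$ to $P$.

Refine returns the recorded functions of all copies.

**Algorithm 1** (with $\sigma_*=\ell^Cd^{6/5}$)

1. Probe $K$ with step $\eta=d^{-4/5}$, using the centering rule with $N=Cd\ell/\eta$. From the output $(z,B)$, set $Q_1=B^\top B/\theta^2$ and $q_1=|\cdot-z|^2_{Q_1}/2\sigma_*^2$.
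2. For $k=1,\dots,C\log d$, run Refine$(f+q_k,Q_k)$ and set
$$Q_{k+1}=\frac{Q_k}4+\sum\nabla\bar h\nabla\bar h^\top,\qquad q_{k+1}=\frac{q_k}4+\frac1{2\sigma_*^2}\sum\bar h^2 .$$
3. Let $q$ be the last $q_k$ divided by $C\ell$. Draw from the density proportional to $\Pi e^{-q}$, and accept with probability $\min\{1,e^{q(x)-1}\}$. Repeat until a draw is accepted.

Write $\nu_k\propto\Pi e^{-q_k}$. Every required draw is generated afresh, by running the kinetic sampler through $\nu_1,\nu_2,\dots$ in order.

## 4 Theoretical guarantees

### 4.1 The kinetic sampler

**Lemma 4.1.**

(a) Thickness is preserved when $Q$ increases.

(b) If $\nu$ is $\Delta$-thick for $I$, then $\mathbb E_\nu|\nabla F|\le C\Delta$.

(c) Suppose $F\le\min F+Cd$ holds at $z$, and at $z+B^{-1}g$ with probability at least $1/2$. Then $\nu$ is $O(\vartheta d)$-thick for $B^\top B/\vartheta^2$, for every $\vartheta\le1/2$.

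(d) Suppose $\nu$ is $\Delta$-thick and $\nu\le e^u\nu'$ outside a set of $\nu$-measure $e^{-\Delta}/4$. Then $\nu'$ is $(\Delta+u+1)$-thick.

*Proof.* By Prékopa's theorem, $\omega$ is even and log-concave. Anderson's inequality gives (a).

If $\omega(v)\ge e^{-\Delta}$, then $1-\omega(\lambda v)\le\lambda\Delta$ for $0<\lambda\le1$. Letting $\lambda\to0$ gives $\mathbb E|\langle\nabla F,v\rangle|\le2\Delta$. For every vector $a$ and every event $E$ of probability at least $1/2$,
$$|a|\le C\,\mathbb E[|\langle a,g\rangle|1_E]. \tag{3}$$
This proves (b).

For (c), take a good $v=B^{-1}g$. By convexity, $F\le F(x)+C\vartheta d$ at both $(1-\vartheta)x+\vartheta z$ and its translate by $\vartheta v$. Hence $\omega(\vartheta v)\ge(1-\vartheta)^de^{-C\vartheta d}$.

For (d), remove the exceptional set and its translate from the integral defining $\omega$. □

Consider one epoch whose initial law has bounded density relative to $\nu$. Let $(X,V)$ be its final state. Let $H_0$ and $H$ be the KL divergences of the initial and final positions from $\nu$. Put
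$$H_V=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid X)\,\|\,N(0,I)\big),\qquad b(X)=\mathbb E\big[\xi_+(\xi+\sqrt{\pi/2})\mid X\big].$$
Bounces exert the mean force $-b(X)\nabla F(X)$, and $b=1$ at equilibrium.

**Lemma 4.2.** An epoch preserves $\nu$ and preserves upper bounds on the density relative to $\nu$. Moreover $H_V\le H_0/400$. Up to a negligible term, $|b-1|\le\sqrt\chi+\chi$ for a function $\chi\ge0$ with $\mathbb E\chi(X)\le C\ell H_0/(\kappa\sigma)$.

*Proof.* Let $\mu=\nu\otimes N(0,I)$. The variable $\xi$ is the coordinate of $(v,G)$ along $(a,\kappa)/\beta$. A bounce replaces it by $-Z$ and keeps the orthogonal part. Under $\mu$, bounces thus remove mass at rate $\beta\xi_+$ and deposit it at rate $\beta\xi_-$. The net gain is $-\langle a,v\rangle\mu=\langle v,\nabla_x\mu\rangle$.

So $\mu$ solves the stationary forward equation along almost every line. By induction on the number of jumps in Duhamel's formula, any bound of the form "density at most $L\mu$" persists. The jump rate is $\mu$-integrable, so there is no explosion and $\mu$ is invariant.

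Let $u_0\mu$ and $u\mu$ be the initial and final densities. Along almost every line,
$$\langle v,\nabla_x(u\mu)\rangle=(\text{net gain of }u\mu\text{ from jumps})+\frac{(u_0-u)\mu}{400\sigma}.$$
Multiply by $\log u$ and integrate. To justify this, first add a positive constant to $u$ and $u_0$, and then apply Fatou's lemma. With $\mathcal J$ the jump kernel and $D(s,s')=s\log(s/s')-s+s'$, the result is
$$\iint D\big(u(x,v),u(x,v')\big)\,\mathcal J(x,v,dv')\,d\mu\le\frac{H_0}{400\sigma}. \tag{4}$$
By joint convexity of $D$, refreshes contribute at least $H_V/\sigma$ to the left side.

For the bounces, fix $x$. Let $k$ be the conditional density of $\xi$ relative to $N(0,1)$, and let $Z'$ be an independent copy of $Z$. Put
$$\delta=\mathbb ED(k(Z'),k(-Z)),\qquad \bar k=\mathbb Ek(-Z).$$
Averaging over the orthogonal part in (4) gives $\mathbb E[\beta\delta]\le CH_0/\sigma$. Also $\mathbb ED(k(Z'),\bar k)\le\delta$.

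We have $b=\mathbb E[Wk(Z')]$, where $W=(Z'+\sqrt{\pi/2})/\sqrt{2\pi}$ has mean one. The inequality $ys\le D(s,\bar k)+\bar k(e^y-1)$ gives $\lambda(b-\bar k)\le\delta+C\bar k\lambda^2$ for $|\lambda|\le1$. Therefore
$$|b-\bar k|\le C\big(\sqrt{\bar k\delta}+\delta\big).$$

Since $D(s,s')\ge(\sqrt s-\sqrt{s'})^2$, we also have
$$\mathbb E\big[|G|\big(\sqrt{k(G)}-\sqrt{\bar k}\big)^2\big]\le C\delta.$$
The Lebesgue density of $\xi$ is at most $\beta/\kappa$. Split $\mathbb E|k(G)-\bar k|$ at $|G|=e^{-C\ell}\kappa/\beta$, and apply Cauchy–Schwarz on the outer part. This yields
$$|1-\bar k|\le(1+\bar k)e^{-C\ell}+C\sqrt{(1+\bar k)\,\ell\beta\delta/\kappa}.$$
The last claim follows with $\chi=C\ell\beta\delta/\kappa$. □

One inequality will control both convergence and cost. Fix a vector $v$ and a level $M$. Put
$$F_v=\max_\pm F(\cdot\pm v/2),\qquad \nu^v\propto e^{-F_v}1\{F_v\le\min F+M\}.$$
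Let $e^{-\Delta_v}>0$ be the normalizer of $\nu^v$ divided by that of $\nu$. Let $T$ be the Brenier map from the law of $X$ to $\nu^v$. Define
$$U=F(X)-F_v(T(X)),\qquad\Theta=\mathbb E[VV^\top\mid X],\qquad\psi(A)=\operatorname{tr}A-d-\log\det A .$$

**Lemma 4.3.**
$$\tfrac34H+\mathbb E\psi(\Theta\nabla T)+\tfrac12\mathbb E\big[b\,|\langle\nabla F,v\rangle|\big]\le2\Delta_v+22H_V+\mathbb E[(1-b)U].$$

*Proof.* Apply Dynkin's formula to $\langle V,X-T(X)\rangle$, with the bounded map $T$ mollified. The initial expectation is zero. The mollified Jacobians are positive semidefinite and converge almost everywhere, so Fatou's lemma gives
$$\mathbb E[b\langle\nabla F,X-T\rangle]\le\mathbb E\operatorname{tr}(\Theta-\Theta\nabla T)+\tfrac2\sigma|\mathbb E\langle V,X-T\rangle| .$$

We bound the three terms. By convexity,
$$\langle\nabla F,X-T\rangle\ge U+\tfrac12|\langle\nabla F,v\rangle|.$$
The trace equals $\psi(\Theta)-\psi(\Theta\nabla T)-\log\det\nabla T$, and $\mathbb E\psi(\Theta)\le2H_V$. Since $F_v\ge F$, we have $\mathrm{KL}(\nu^v\|\nu)\le\Delta_v$. Talagrand's inequality then bounds the last term by
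$$4\sqrt{H_V}\big(\sqrt H+\sqrt{\Delta_v}\big)\le H/4+\Delta_v+20H_V.$$

Finally, let $L$ be the log density of $X$ relative to $\nu$. The Monge–Ampère equation reads
$$U=L(X)-\Delta_v-\log\det\nabla T. \tag{5}$$
Combining these relations proves the lemma. □

**Lemma 4.4.** Suppose $\nu$ is $\Delta$-thick for $I$ and the initial law is at most $e^\Delta\nu$, where $1\le\Delta\le d^2$. Take $\kappa\sigma=C\ell(d+\Delta)$. Then $C\ell$ epochs leave negligible total variation error and use $\lesssim(\sigma+1)\Delta+d$ expected queries.

*Proof.* Take $M=20(d+\Delta)$. By Appendix A.1, $\Delta_0$ is negligible, and $\Delta_v\le\Delta+1$ whenever $\omega(v)\ge e^{-\Delta}$. We always have $U\ge-M$. On $\{U>M\}$ we have $(1-b)U\le F-\min F$, whose expectation on that event is negligible.

On $\{|U|\le M\}$, Lemma 4.2 gives, for any large constant $C_1$ and up to a negligible term,
$$|1-b||U|\le C_1M\chi+\frac{U^2}{C_1M}.$$
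For a matrix with positive eigenvalues, $|\log\det A|\le C(\sqrt{d\psi(A)}+\psi(A))$. Also $\min(L^2,|L|)\le C(L-1+e^{-L})$. Thus (5) implies
$$\mathbb E\big[U^21_{|U|\le M}\big]/M\le C\big(H+\Delta_v+\mathbb E\psi(\Theta\nabla T)+H_V\big).$$
Choose $C_1$ large, and then choose the constant in $\kappa$ large. Lemma 4.3 becomes
$$H+\mathbb E\big[b\,|\langle\nabla F,v\rangle|\big]\le6\Delta_v+H_0/4+e^{-C\ell}. \tag{6}$$

With $v=0$, this gives geometric convergence. Averaging (6) over the good Gaussian vectors and using (3) gives $\mathbb E[b|\nabla F|]\le C\Delta$. Also $\mathbb Eb\le C$. The expected number of bounces in an epoch is therefore
$$400\sigma\,\mathbb E[\beta\xi_+]\le400\sigma\,\mathbb E[\beta b]\le C\sigma(\kappa+\Delta).$$

It remains to simulate a straight flight. The bounce rate is nondecreasing along it, by convexity. Take the time interval up to the next refresh or the end of the epoch. Bisect it recursively, from left to right, until a piece's length times the rate at its right end is at most one. Use Poisson thinning on each such piece, and stop at the first bounce.

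At a given depth, every piece after the first one that must be split has integrated rate above one. So $O(1)$ pieces per depth are visited in expectation. The depth is $O(\ell)$ unless the position, velocity or duration exceeds $e^{C\ell}$. Such flights contribute negligibly, because the path law is at most $e^\Delta$ times the stationary law, which has exponential tails. □

Local moves must avoid the additive cost $d$ in Lemma 4.4. They can, because they need only forget most of the information about their starting point.

**Lemma 4.5.** Let $\nu$ be $\Delta$-thick for $I$. Let a local move of radius $r$ take $x\sim\nu$ to $x'$. Then $(x',y)$ has the same law as $(x,y)$, the expected cost is $\lesssim r\Delta+\sqrt d$, and
$$I(x;x'\mid y)\le C\sqrt d.$$

*Proof.* Every step preserves $\nu_y$. By Lemma 4.1(b), the stationary jump rate, averaged over $y$, is at most $C(\Delta+\sqrt d/r)$. This gives the cost.

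Condition on $y$ and on the initial cube, and apply Lemma 4.3 to $\nu_y$ with $v=0$ and $M=20d$. Then average over the cube, which makes the process stationary. Conditional Jensen gives $\mathbb Eb^2\le C$. The variance bound in Appendix A.1 gives $\mathbb EU^2\le Cd$.

Hence the information about the cube after $j$ epochs satisfies $I_{j+1}\le I_j/2+C\sqrt d$. Initially it is the entropy of the cube, which is $O(d\ell)$. □

### 4.2 Learning the metric

**Lemma 4.6.** Until the centering rule has accepted $N$ functions, it discards $\lesssim d$ functions. For every $x\in K$, the accepted ratios $\rho_i(x)=h_i(x)/h_i(z_i)$ satisfy
$$\sum_i\rho_i(x)\lesssim N,\qquad\max_i\rho_i(x)\lesssim d .$$

*Proof.* Normalize the initial mass to one. By Appendix A.1, a discard removes at least a fraction $1/e-1/4$ of the mass, and an acceptance multiplies the mass by at most $e^\alpha$. So the total mass never exceeds $e^d$.

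The set $(x+K)/2$ is never cut and has initial mass $e^{-O(d\ell)}$. On it, the weight has been multiplied by at least $\exp(\frac\alpha2\sum_i\rho_i(x)-d)$. Comparing the two masses bounds both the number of discards and the sum.

This set always carries a fraction $e^{-O(d\ell)}$ of the weight, and $h_i\ge h_i(x)/2$ on it. An accepted $h_i/h_i(z_i)$ has mean one and standard deviation at most four. Its exponential tail gives $\rho_i(x)=O(d\ell)$. □

Let $\bar x$ and $\Sigma$ be the mean and covariance of $\nu$. Let $\|\cdot\|_*$ be the norm with unit ball $(K_F-\bar x)\cap(\bar x-K_F)$.

**Lemma 4.7.** Every centered log-concave $Y$ with covariance at most $\Sigma$ satisfies $\mathbb E\exp(\|Y\|_*/\ell^C)\le2$. Moreover, whp, every affine $h$ that is nonnegative on $K_F$ satisfies
$$|\langle\nabla h,y\rangle|\le2h(\hat m)\|y\|_*,\qquad h(x)\le2h(\hat m)(1+\|x-\bar x\|_*). \tag{7}$$

*Proof.* We have $F(\bar x)\le\min F+d$. By convexity, the gauge of $K_F-\bar x$ at $x-\bar x$ is at most $1+(F(x)-\min F)/3d$. Its mean under $\nu$ is at most two.

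By Appendix A.3 and the symmetry of $g$, it follows that $\mathbb E\|\Sigma^{1/2}g\|_*\lesssim1$. Add an independent Gaussian to $Y$ to make its covariance $\Sigma$. Jensen's inequality and Appendix A.3 give $\mathbb E\|Y\|_*\lesssim1$, and Borell's lemma gives the exponential moment.

Applying this to the rescaled sample mean shows that $\|\hat m-\bar x\|_*\le1/2$ whp. Since $|\langle\nabla h,y\rangle|\le h(\bar x)\|y\|_*$, we get $h(\bar x)\le2h(\hat m)$, and (7) follows. □

**Lemma 4.8.** Whp, each use of Gaussian probing takes $\lesssim d/\eta$ queries. Its final center lies in the probed set, and its final probe lies there with probability at least $0.9$. In addition:

(a) In Algorithm 1, $|B(x-x')|\lesssim d^{11/10}$ for all $x,x'\in K$.

(b) In Refine, $\log\det(I+\theta^2B\Sigma B^\top)\lesssim p$.

*Proof.* Consider the first $N=Cd\ell/\eta$ updates. Write $a_i$ for the normalized vector $a/h(z)$ in (2).

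For (a), put $s_i=\langle a_i,x-x'\rangle$. Lemma 4.6 gives $\|s\|_1\lesssim N$ and $\|s\|_2^2\lesssim Nd$. Whp, every $d$ of the Gaussian probes form a matrix of norm $O(\sqrt{d\ell})$. Sorting $s$ by magnitude and splitting it into blocks of size $d$ gives
$$\Big|\sum s_ig_i\Big|\lesssim\sqrt d\,\|s\|_2+\|s\|_1 .$$
Hence $|B(x-x')|\lesssim1+\eta(d\sqrt N+N)\lesssim d^{11/10}$.

For (b), let $S=\theta^{-2}I+B\Sigma B^\top$. By concavity, an update raises $\log\det S$ by at most
$$2\eta\langle a_i,\Sigma B^\top S^{-1}g\rangle+\eta^2\theta^2|g|^2\,a_i^\top\Sigma a_i .$$
Given the past, $\Sigma B^\top S^{-1}g$ is Gaussian with covariance at most $\theta^2\Sigma$. Apply Lemma 4.7 with a union bound over all probes. The increase is $\lesssim\eta\theta+\eta^2\theta^2d$. The total is $\lesssim p+\eta p^2=2p$.

In both cases $\|B\|\le e^{O(\ell)}$, by (a) or by (7). Each update multiplies $\det B$ by $1+\eta$, so $N$ updates cannot occur. The stopping rule gives the probability $0.9$. A center outside the set would make this probability at most $1/2$. □

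The next lemma is the main step. Its metric is fitted to only $J$ anchors and may overfit them badly. Thickness, however, is tested one vector at a time, and a vector has only $O(d\ell)$ bits.

**Lemma 4.9.** Suppose $\nu$ is $\Delta_*$-thick for $Q$. Apart from its draws from $\nu$, Refine uses $\lesssim d^{9/5}+dr\Delta_*$ expected queries. Whp:

(a) For all $x\in K$,
$$\sum\bar h(x)^2\lesssim\frac{d^3}p\min\{d,\,1+\|x-\bar x\|_*\}.$$

(b) $\nu$ is $\Delta$-thick for $Q/4+\sum\nabla\bar h\nabla\bar h^\top$, where $p\le\Delta\lesssim p$.

The bounds in (a) and (b) do not depend on $\Delta_*$.

*Proof.* Condition on the conclusions of Lemmas 4.7 and 4.8. By Lemma 4.1(c), $\nu$ is $O(d)$-thick for $4B^\top B$. By Lemma 4.5, the anchors cost $\lesssim Jd/\theta\lesssim d^{9/5}$. Each anchor has law $\nu$, so each trial costs $\lesssim r\Delta_*+\sqrt d$.

*Step 1: proof of (a).* The point $c$ equals $(\hat m+z)/4+x''/2$ for some $x''\in K$. Thus $c\in K_F$ and $F(w_0)\le F(x)+6p$, so the bisection succeeds.

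The function $h$ is at least $5d-F$, with equality at $w_\lambda$. Expanding $h(w_\lambda)$ gives
$$\lambda\langle a,v\rangle\ge\theta h(c)+F(w_\lambda)-F(x)-\theta(5d-F(x))\ge\tfrac\theta4\big(h(z)+h(\hat m)\big).$$
In a cutting trial $\langle a,v\rangle\le t|a|_{P^{-1}}$. So on $K$,
$$0\le\bar h\le\frac{4t}\theta\rho,\qquad\text{where }\rho=\frac{h+h(\hat m)}{h(z)+h(\hat m)} .$$
Lemma 4.6 gives $\sum\rho\lesssim d$, and (7) gives $\rho(x)\le C(1+\|x-\bar x\|_*)$. Since $t^2/\theta^2\lesssim d^2/p$, this proves (a).

In particular $\|P\|\le e^{O(\ell)}$. Each acceptance doubles $\det P$, so the budget $N$ is never reached. Hence only $\lesssim d$ trials cut. We take the number of trials to be a large multiple of this bound.

For (b), Lemma 4.1(a) shows that it suffices for one copy to succeed. We prove that each succeeds with probability at least $1/2$. We use coordinates in which $Q=I$.

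*Step 2: the anchors avoid small sets.* Lemmas 4.5 and 4.8(b) give
$$I(x_j;x_1,\dots,x_{j-1})\le\tfrac12\log\det(I+4\theta^2B\Sigma B^\top)+C\sqrt d\le I_*,$$
where $p\le I_*\lesssim p$. Let $L_j$ be the log conditional density of $x_j$ relative to $\nu$. Then $\mathbb E(L_j)_+\le I_*+1$. By Markov's inequality, with probability $0.95$, at most $J/200$ indices have $L_j>CI_*$.

Suppose $\nu(A)\le e^{-\Delta_1}$. The probability that $J/200$ specified indices all have $x_j\in A$ and $L_j\le CI_*$ is at most $e^{(CI_*-\Delta_1)J/200}$. Take a union bound over index sets and choose $\Delta_1=C(I_*+d\ell/J)\lesssim p$. We obtain:

> (∗) For any fixed family of $e^{O(d\ell)}$ sets of $\nu$-measure at most $e^{-\Delta_1}$, with probability $0.9$ no member contains more than $J/100$ anchors.

*Step 3: void trials are rare, however $P$ and $c$ are chosen.* Let $\varphi_s$ be the $N(0,s^2I)$ density and $r'=(1-\theta)r$. Define
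$$k(\zeta)=\varphi_{r'}(\zeta)\,e^{4n_0|\zeta|^2/r'^4},\qquad\Xi_c(y)=\frac{(\nu*k)((1-\theta)y+\theta c)}{(\nu*\varphi_r)(y)} .$$
For $y\sim\nu*\varphi_r$, we have $\mathbb E\Xi_c=(1-\theta)^{-d}\int k\le e^{Cn_0p}$.

Fix $y$, $c$, $\lambda$ and $P\succeq I/4n_0$. Suppose first that $x$ is an exact draw from $\nu_y$. Let $E_\lambda$ be the event that $F(w_\lambda)\le F(x)+7p$ and $\langle a,v\rangle>t|a|_{P^{-1}}$, where $a=\nabla F(w_\lambda)$.

Change variables from $x$ to $w=w_\lambda$, and write $\zeta=w-(1-\theta)y-\theta c$. Then
$$\Pr(E_\lambda)\le\frac{e^{7p}}{(\nu*\varphi_r)(y)}\int\nu(w)\,\mathbb E_v\big[\varphi_{r'}(\zeta-\lambda v)\,1\{\langle a,v\rangle>t|a|_{P^{-1}}\}\big]\,dw .$$
Now $a$ depends only on $w$, so the indicator has mean at most $e^{-t^2/2}$. Also $\varphi_{r'}(\zeta-\lambda v)\le\varphi_{r'}(\zeta)e^{\lambda\langle\zeta,v\rangle/r'^2}$. By Cauchy–Schwarz,
$$\Pr(E_\lambda)\le e^{7p-t^2/4}\,\Xi_c(y). \tag{8}$$
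The right side does not involve $P$.

Apply (∗) to the sets
$$A_c=\{x:\mathbb E\,\Xi_c(x+rg)>e^{\Delta_1+Cn_0p}\},$$
indexed by the grid points $c\in K_F$. They are small enough by Markov's inequality. Set $t^2=C(\Delta_1+n_0p)$ with $C$ large. For an anchor $x_j\notin A_c$, average (8) over $y=x_j+rg$ and sum over the grid values of $\lambda$. The result is at most $e^{-t^2/8}$.

The actual law of $(y,x)$ has some KL divergence $I_j$ from this idealized law. So its probability of $\bigcup_\lambda E_\lambda$ is at most $8(I_j+1)/t^2$. By Lemma 4.5, $\mathbb EI_j\le C\sqrt d$, which is much smaller than $t^2$. The other causes of a void trial have negligible mean probability.

Consequently, with probability at least $0.8$ over the anchors, every trial is void with conditional probability at most $1/20$.

*Step 4: passing trials imply thickness.* By Step 1 and Azuma's inequality, whp some trial cuts with conditional probability at most $1/20$. That trial passes with probability at least $0.9$. Fix its $P$ and $c$.

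By Markov's inequality, at least $60\%$ of the vectors $v\sim N(0,P^{-1})$ have the following property: at least half of the anchors give a pass with probability at least $1/2$. Call these vectors good.

For grid points $c,\bar v$ in a ball of radius $e^{O(\ell)}$, put
$$E_{c,\bar v}=\{x\in K_F:F((1-\theta)x+\theta c+\bar v)\le F(x)+8p\}.$$
Consider the starting points from which a local move enters $E_{c,\bar v}$ with probability at least $1/2$. By invariance, they have measure at most $2\nu(E_{c,\bar v})$. Apply (∗) to those sets of starting points for which this bound is at most $e^{-\Delta_1}$.

It follows that $\nu(E_{c,\bar v})\ge e^{-\Delta_1}/2$ whenever $\bar v$ is the grid point nearest to a good $v$. On this set, both $F(w_0)$ and $F(w_0+v)$ are at most $F(x)+9p$. Hence
$$\omega(v)\ge(1-\theta)^de^{-9p}\,\nu(E_{c,\bar v})\ge e^{-\Delta_1-12p}.$$
So $\nu$ is $(\Delta_1+12p)$-thick for $P$, and therefore for every larger metric. □

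### 4.3 The main theorems

**Theorem 4.10.** For every $f$ satisfying (1), Algorithm 1 outputs a point whose law is within total variation distance $\varepsilon$ of $\Pi$. Its expected number of queries is at most
$$d^{9/5}\log^C(d\Lambda/\varepsilon).$$

*Proof.* We first analyze the algorithm with exact draws, assuming all the whp events above. Put
$$M_k=\log\mathbb E_\Pi[e^{q_k}1_K].$$
We show inductively that $q_k\le d$ on $K$, that $M_k\le p$, and that $\nu_k$ is $\Delta_*$-thick for $Q_k$. Here $\Delta_*\lesssim p$ does not depend on $k$.

Note that $\nabla^2q_k=Q_k/\sigma_*^2$ and $Q_k\succeq4^{1-k}Q_1$. With Lemma 4.8 and the bound on $q_k$, this gives the coefficient bounds assumed in Section 2.3.

*The first stage.* Lemma 4.8(a) gives $q_1\lesssim d^{11/5}/(\theta\sigma_*)^2$ on $K$. So $q_1\le p$ there, once the logarithmic factor in $\sigma_*$ is large. By Lemma 4.1(c), $\nu_1$ is $O(p)$-thick for $Q_1$.

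To sample $\nu_1$, use instead the metric $4B^\top B$, and start uniformly in $B(\hat x,1/\Lambda)$. Lemma 4.4 applies with $\Delta=O(d\ell)$ and $\sigma=2\theta\sigma_*\lesssim d^{4/5}$. The cost is $\lesssim d^{9/5}$.

*The induction step.* We have $\sigma_*^2=\ell^{2C}d^3/p$. For large $C$, Lemmas 4.9(a) and 4.7 therefore provide a function $e_k\ge0$ such that
$$q_{k+1}\le q_k/4+\min\{d/2,e_k\}\ \text{ on }K,\qquad\mathbb E_{\nu_k}e^{4e_k}\le2 .$$
In particular $q_{k+1}\le d$ on $K$. Write $q_k/4+e_k=\frac12q_k+\frac14(4e_k-q_k)$. Hölder's inequality gives
$$M_{k+1}\le M_k/2+1. \tag{9}$$

By Cauchy–Schwarz, $\mathbb E_\Pi e^{-q_k}\ge e^{-M_k-1}$. Thus $\nu_k(K^c)\le e^{p+1-d}$, and on $K$,
$$\nu_k/\nu_{k+1}\le e^{e_k+p+1}.$$
Let $\Delta$ be as in Lemma 4.9(b). The ratio is at most $e^{\Delta+p+1}$ outside a set of $\nu_k$-measure $e^{-\Delta}/4$.

Lemma 4.1(d) now shows that $\nu_{k+1}$ is $O(\Delta)$-thick for $Q_{k+1}$. Also, up to negligible error, $\nu_k$ is an admissible initial law in Lemma 4.4. Passing from $\nu_k$ to $\nu_{k+1}$ therefore costs $\lesssim p\sigma_*\lesssim d^{9/5}$.

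*The last stage.* By (9), $M_k\le3$ after $C\log d$ stages. The final target, proportional to $\Pi e^{-q}$, is then at least $e^{-4}\nu_k$. So it is also thick and can be sampled at the same cost.

Each draw is accepted with probability at least $1/e$. The accepted law is proportional to $\Pi\min\{1,e^{1-q}\}$. By Markov's inequality, $\Pi(q>1)$ is negligible.

There are $\lesssim1$ stages and draws, so the total expected cost is $\lesssim d^{9/5}$. The actual run can be coupled to this ideal run outside a negligible event. Stop it after $d^2/\varepsilon^2$ queries. The negligible event then contributes $O(1)$ to the expected cost, and stopping adds at most $\varepsilon/2$ to the error. □

**Theorem 4.11.** If the oracle returns at most $m\ge2$ distinct subgradients, then $\lesssim d^{3/2}\sqrt{\log m}$ expected queries suffice.

*Proof.* Put $t^2=2\log m+C\ell$ and $\sigma_*=\ell^Ct\sqrt d$. Whp, every probe $v\sim N(0,P^{-1})$ satisfies $\langle a,v\rangle\le t|a|_{P^{-1}}$ for all $m$ subgradients at once. Anchors are therefore unnecessary.

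In each stage, start from $P=Q_k/4$ and keep $z\in K$ as before. Put $c=(\hat m+z)/2$ and test whether $c+v$ lies in $K^+=\{f\le5d\}\supset K_F$. If it does not, let $a=\nabla f(c+v)$ and $h=\langle a,c+v-\cdot\rangle$, and submit and record as in step 5 of a trial. Stop after $C\ell$ consecutive successes.

Since $h(z)+h(\hat m)=2\langle a,v\rangle$, we have $\bar h\le2t\rho$. Step 1 of Lemma 4.9 then bounds the number of probes by $\lesssim d$, and gives
$$\sum\bar h^2\lesssim t^2d\min\{d,1+\|x-\bar x\|_*\}\quad\text{on }K.$$
For the first stage use $P=e^{-C\ell}I$, with the corresponding quadratic centered at $\hat x$. Take $c=z$ and submit $h$ itself. The same bound holds with $d$ in place of the minimum.

Hence $q_k\le d$ on $K$ throughout, $M_1\le d$, and (9) holds. Because $K^+\subset\hat x+\frac54(K-\hat x)$, we also have $q_k\le3d$ on $K^+$. By Lemma 4.1(c), every target is $O(d)$-thick for $4Q_k$.

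Lemma 4.4, started uniformly in $B(\hat x,1/\Lambda)$, samples each target with $\lesssim d\sigma_*$ queries. The final rejection step is unchanged. □

## 5 Consequences for Bayesian IRL

Let $\widehat\Phi$ be the mean feature sum of $n$ demonstrations, and let the prior be $e^{-U_0}$ with $U_0$ convex. Consider
$$f(x)=U_0(x)+n\big(V(x)-\langle x,\widehat\Phi\rangle\big).$$
With deterministic dynamics, a fixed start and the soft value, $e^{-f}$ is exactly the maximum entropy IRL posterior [4]. In general it is the Gibbs posterior for the expert's suboptimality.

One query costs one forward solve. Whenever (1) holds, Theorem 4.10 gives a posterior draw with $\widetilde O(d^{9/5})$ solves. The bound is independent of the number of states, and $n$ and the horizon enter only through $\log\Lambda$.

A uniform prior on a box, as in [1], is handled by a steep linear penalty outside the box. A slope polynomial in $d\Lambda/\varepsilon$ changes the posterior by at most $\varepsilon$, as one sees by dilating about the center of the box.

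Now take this prior, deterministic dynamics, a fixed start, horizon $H$, action set $\mathcal A$ and $\Omega=0$. There are at most $(2d+1)|\mathcal A|^H$ subgradients. Theorem 4.11 then gives $\widetilde O\big(d^{3/2}\sqrt{H\log|\mathcal A|}\big)$ solves.

## 6 Discussion and Conclusion

An accurate draw from a log-concave IRL posterior needs polynomially fewer than $d^2$ forward solves, however nonsmooth or elongated the posterior is. The exponent $9/5$ balances the cost $d^3/p^2$ of the anchors against the cost $d^{3/2}\sqrt p$ of a draw.

The exponent is not shown to be optimal. Sampling at low temperature solves convex minimization, so about $d$ queries are necessary [6], and a gap remains. The results assume exact forward solves, and the logarithmic factors are too large to suggest immediate practical use. They also do not cover posteriors that fail to be log-concave, which can include the Boltzmann $Q$-value posterior and the kernel posterior of [1].

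## A Appendix

### A.1 Log-concave measures

The following facts are standard [20].

- If $\nu\propto e^{-F}$ is log-concave on $\mathbb R^d$, then $\mathbb EF\le\min F+d$, $\operatorname{Var}F\le d$ and $\mathbb Ee^{(F-\min F)/2}\le2^d$.
- A real log-concave variable of variance one has density at most one and exponential tails. It puts mass at least $1/e$ on each side of its mean.
- (Borell) For a log-concave $Y$ and any norm, $\mathbb E\exp\big(\|Y\|/(C\,\mathbb E\|Y\|)\big)\le2$.
- (Prékopa) Marginals of log-concave functions are log-concave.
- (Anderson) Decreasing the covariance of a centered Gaussian does not decrease the mass of a symmetric convex set.

### A.2 Optimal transport

Between densities $\nu_1,\nu_2$ with finite second moments, the optimal quadratic transport $T$ is the gradient of a convex function (Brenier). Its almost-everywhere derivative satisfies $\nu_1=\nu_2(T)\det\nabla T$ almost surely (McCann). If $F$ is $\sigma^{-2}$-strongly convex, then $W_2^2(\nu',\nu)\le2\sigma^2\,\mathrm{KL}(\nu'\|\nu)$ (Talagrand's inequality). See [21].

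### A.3 Gaussian comparison

Let $X$ be isotropic and log-concave in $\mathbb R^d$, with $d\ge3$. For the gauge $\|\cdot\|$ of any convex body with the origin in its interior,
$$\frac{\mathbb E\|g\|}{C\log^Cd}\le\mathbb E\|X\|\le C\log^Cd\;\mathbb E\|g\| .$$
The upper bound is due to Eldan and Lehec [22] and the lower bound to Bizeul and Klartag [23]. Both are used together with Klartag's isoperimetric bound [24].
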